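# The Cost of Arity in Learning Context-Deterministic Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each fixed $p$, context-deterministic context-free grammars (CFGs) with at most $p$ nonterminals on the right of a rule are learnable in polynomial time from a minimally adequate teacher. We show that for learners with CFG hypotheses the degree of the polynomial must grow linearly with $p$. For $p\ge 9$, a learner whose hypotheses are CFGs of polynomial size needs $\ell^{\lfloor (p-1)/2\rfloor-o(1)}$ queries on targets of size $\ell^{2+o(1)}$, where $\ell$ is the length of the longest counterexample. With no bound on $p$, a learner with CFG hypotheses needs time $2^{n^{\Omega(1)}}$ on targets of size $n$. These bounds use no complexity assumption and hold for randomized learners.

## 1 Introduction

Distributional learning has a *primal* form, which names nonterminals by substrings, and a *dual* form, which names them by contexts. With a minimally adequate teacher (Angluin, 1987b), the first learns congruential CFGs (Clark, 2010) and the second learns context-deterministic CFGs (Shirakawa and Yokomori, 1993; Yoshinaka, 2012). Yoshinaka (2015) extends both results to every grammar formalism that meets a short list of assumptions. His Assumption 2 bounds the *arity* of rules, that is, the number of nonterminals on a right-hand side, by a constant $p$. This constant enters the exponent of the running time. He notes that unrestricted CFGs violate the assumption, while several normal forms satisfy it.

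For congruential CFGs nothing is lost, because binarization preserves congruentiality. We show that the dual case is different: no algorithm with CFG hypotheses can remove $p$ from the exponent. The learner may use CFGs of any arity, context-deterministic or not, and the targets generate finite languages over two letters.

Our targets encode formulas in disjunctive normal form (DNF), so the closest earlier lower bounds concern those formulas. Attias et al. (2025) translate DNF into regular expressions in much the same way. They obtain hardness from results such as those of Angluin and Kharitonov (1995) and Daniely and Shalev-Shwartz (2016), which rest on cryptographic and average-case assumptions. Among unconditional bounds, those of Angluin (1990) exclude membership queries, and those of Hellerstein and Raghavan (2005) require DNF hypotheses that are not much larger than the target. We allow membership queries and grammar hypotheses of superpolynomial size.

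Sections 2–4 give definitions and tools. Section 5 shows that the best degree of the polynomial is $\Theta(p)$. Section 6 gives the exponential bound for unbounded arity, and shows that Assumption 2 cannot be dropped even when Yoshinaka's other assumptions are kept. Section 7 extends the lower bounds to hypotheses that are multiple CFGs of fixed dimension and arity, with a smaller coefficient of $p$.

## 2 Grammars of bounded arity

A *signature* $\Sigma$ specifies sorts of objects and the functions that the rules of a $\Sigma$-grammar may apply. Yoshinaka (2015) considers the following conditions.

- **Assumption 1.** Checking sorts, applying a function, plugging an object into a context and deciding uniform membership take polynomial time.
- **Assumption 2.** The arity of functions is bounded by a constant.
- **Assumption 3.** The substructures, contexts and functions that can take part in deriving a given object can be listed, possibly among others, in polynomial time.
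- **Assumption 4.** The yield of a derivation tree has size polynomial in that of the tree.

His Theorem 5 learns context-deterministic $\Sigma$-grammars under Assumptions 1–3.

We mainly work with CFGs over $\Delta=\{0,1\}$. A rule
$$X_0\to u_0X_1u_1\cdots X_ru_r\qquad(u_i\in\Delta^*)$$
has *arity* $r$. The *size* of a grammar is the total number of symbols in its rules. For fixed $p$, the CFGs of arity at most $p$ satisfy all four assumptions. Target grammars have no useless nonterminals.

A *context* is a pair $c=\langle l,r\rangle$ of strings, and $c\odot s=lsr$. Let $\mathcal S(G,X)$ be the set of strings derived from $X$. Let $\mathcal C(G,X)$ be the set of contexts $\langle l,r\rangle$ such that an initial symbol derives $lXr$. Put $c^\dagger=\{s\mid c\odot s\in\mathcal L(G)\}$. A context $c$ *accepts* a set $S$ if $S\subseteq c^\dagger$.

**Definition 1** (Shirakawa and Yokomori (1993), Yoshinaka (2012))**.** A grammar $G$ is *context-deterministic* if, for every nonterminal $X$ and every $c\in\mathcal C(G,X)$, the sets $\mathcal S(G,X)$ and $c^\dagger$ are accepted by the same contexts. It is *strongly* context-deterministic if these sets are always equal.

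Our lower bounds use the strong notion, and our upper bound covers the weak one.

**Example 1.** A CFG is *congruential* if any two strings derived from the same nonterminal are accepted by the same contexts. This relation on strings is a congruence for concatenation, so the new nonterminals introduced by binarization inherit the property. Congruential CFGs of all arities are therefore learnable within one polynomial bound.

A *template* is a word in $\{0,1,*\}^\ell$. It denotes the set of strings obtained by replacing each $*$ with a letter. Its *arity* is its number of maximal blocks of $*$.

**Lemma 1.** *Let $p\ge1$. A union of $s\ge 1$ templates of length $\ell$, each with arity at most $p$ and at most $f$ fixed letters, has a strongly context-deterministic grammar of arity at most $p$ and size $O(\ell+s(f+1))$.*

*Proof.* Take the rules $W_1\to0\mid1$ and $W_{j+1}\to0W_j\mid1W_j$. For each template, give the initial symbol $I$ the rule obtained by replacing each maximal block $*^j$ with $W_j$. Discard useless nonterminals.

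The only context of $I$ is $\langle\varepsilon,\varepsilon\rangle$, for which the condition is trivial. A context $c$ of $W_j$ has total length $\ell-j$, and every generated string has length $\ell$. Hence $c^\dagger\subseteq\Delta^j=\mathcal S(G,W_j)\subseteq c^\dagger$. □

## 3 Learning model

A learner asks membership queries (MQs) and equivalence queries (EQs) about $L_*=\mathcal L(G_*)$. It finishes when an EQ is answered positively. Unless stated otherwise, a hypothesis may be any CFG.

We write $n$ for the size of $G_*$ and $\ell$ for the length of the longest counterexample so far. Resource bounds in $n$ and $\ell$ must hold at every moment of a run. Yoshinaka (2015) states his bounds in terms of the total length of the counterexamples, which a learner could inflate by repeating a query. His algorithms also meet our stricter requirement, since they receive only polynomially many counterexamples.

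**Definition 2.** A family $\mathbb G$ of grammars is *$(Q,Z,\ell)$-hard* if for every learner, possibly randomized and computationally unbounded, there are $G_*\in\mathbb G$ and a teacher for $G_*$ such that the following holds with probability at least $1/2$. As long as the learner has asked at most $Q$ queries and used no hypothesis larger than $Z$, every EQ receives a counterexample of length $\ell$.

In particular, such a family forces $\min(Q,Z)$ steps while no counterexample is longer than $\ell$.

To prove hardness we let the teacher answer according to a *decoy* language $\Phi$. This is the certificate argument of Hegedűs (1995) and Hellerstein et al. (1996) in probabilistic form. It applies to any alphabet and any kind of hypothesis.

**Lemma 2.** *Let $\Phi\subseteq\Delta^\ell$, and suppose that no hypothesis $H$ of size at most $Z$ satisfies $\mathcal L(H)\cap\Delta^\ell=\Phi$. Let $G$ be a random member of a finite family $\mathbb G$ whose languages lie in $\Delta^\ell$. Suppose that for each string $w$, the languages $\mathcal L(G)$ and $\Phi$ disagree on $w$ with probability at most $1/(2Q)$. Then $\mathbb G$ is $(Q,Z,\ell)$-hard.*

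*Proof.* For each $H$ of size at most $Z$, fix $d_H\in\Delta^\ell$ on which $\mathcal L(H)$ and $\Phi$ disagree. The teacher for $G$ returns $d_H$ whenever it is a valid counterexample. Otherwise it gives some fixed legal answer.

Fix the learner's random choices. Answer its MQs according to $\Phi$ and its EQs with $d_H$, until it exceeds one of the two limits. This run involves at most $Q$ strings, and they do not depend on $G$. With probability at least $1/2$, $\mathcal L(G)$ agrees with $\Phi$ on all of them, and then the run with the teacher for $G$ begins in the same way. Averaging over the learner's choices and over $G$ gives a suitable $G_*$. □

## 4 Closed sets and skeletons

We will arrange a string as a table with $m$ columns. A decoy depends on how many columns have a certain property, and a target estimates this number from a few random columns. The estimate is reliable only when the number is very small or very large. The next lemma provides a short list of local tests that catches every intermediate case.

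Let $E$ be a family of four-element subsets of $[m]=\{1,\dots,m\}$, called *edges*. A set $A\subseteq[m]$ *splits* an edge if it contains exactly two of its elements. A set is *closed* if it includes every edge that it meets in at least two elements. A closed set splits no edge. Intersections of closed sets are closed, so every set has a least closed superset, its *closure*. Closures of this kind are familiar in proof complexity (Alekhnovich and Razborov, 2001).

**Lemma 3.** *Let $m$ be sufficiently large and $\ln^3m\le\theta\le m/2$. There is a family $E$ of at most $3m^2(\ln m)/\theta$ edges such that*

1. *every $A$ with $\theta\le|A|\le m-\theta$ splits an edge;*
2. *every set with at most $\theta/(10^4\ln^2m)$ elements has a closure with fewer than $\theta$ elements.*

*Proof.* Draw $M=\lceil2m^2(\ln m)/\theta\rceil$ edges independently and uniformly.

For (1), by complementation it suffices to consider $|A|=a$ with $\theta\le a\le m/2$. One draw is split with probability
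$$\binom a2\binom{m-a}2\Big/\binom m4\ \ge\ (a/m)^2 .$$
So no draw is split with probability at most $\exp(-Ma^2/m^2)\le m^{-2a}$. There are at most $m^a$ sets of size $a$. Hence (1) fails with probability $o(1)$.

For (2), put
$$j=\lfloor\theta/(5000\ln m)\rfloor,\qquad u=\lfloor j/\ln m\rfloor,\qquad h=u+2j.$$
Then $u\ge\theta/(10^4\ln^2m)$ and $h\le3j<\theta$. Start with at most $u$ elements, and compute the closure by repeatedly adding an edge that meets the current set in two or three elements. Each step uses a new edge and adds at most two elements. If this stops within $j$ steps, the closure has at most $h$ elements. Otherwise some $h$-element set includes $j$ of the drawn edges. The probability that such a set exists is at most
$$\binom mh\binom Mj\Big(\frac hm\Big)^{4j}
\le\Big(\frac{em}h\Big)^{u}\Big(\frac{e^3Mh^2}{jm^2}\Big)^{j}
\le m^u\Big(\frac{27e^3}{5000}\Big)^j\le e^{j}e^{-2j}=o(1).\qquad\square$$

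To show that a decoy has no small grammar we exchange parts of derivation trees, as is usual in lower bounds for CFGs (see Filmus, 2011). A CFG of size at most $Z$ has a grammar in Chomsky normal form with at most $3Z$ nonterminals that generates the same nonempty strings. Let $H$ be such a grammar.

In a derivation tree of a string of length $\ell$, choose some *cut nodes*, including the root. The *span* of a node is the interval of positions below it. The *piece* of a cut node consists of the positions whose lowest cut ancestor is that node. The *skeleton* records the label and span of every cut node. Distinct nodes have distinct spans, so the skeleton determines both the nesting of the cut nodes and the pieces. There are at most $(3Z\ell^2)^J$ skeletons with at most $J$ cut nodes.

**Lemma 4.** *Suppose that $w_1,\dots,w_J\in\mathcal L(H)$ have derivation trees with a common skeleton, whose pieces are $P_1,\dots,P_J$. Then the string $w$ that agrees with $w_i$ on $P_i$ for every $i$ belongs to $\mathcal L(H)$.*

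*Proof.* Working upwards, we show that the label of each cut node derives the factor of $w$ on its span. For the $i$-th cut node, take the part of the tree of $w_i$ between that node and the nearest cut nodes below it. Attach the derivations already obtained for those nodes. □

## 5 Bounded arity

### 5.1 Lower bound

**Theorem 1.** *Fix $p\ge9$ and let $k=\lfloor(p-1)/2\rfloor$. For infinitely many $\ell$ there is a family of strongly context-deterministic CFGs over $\{0,1\}$, of arity at most $p$ and size at most $\ell^{2+o(1)}$, that is $(\ell^{k-o(1)},\ \ell^{\ln\ell},\ \ell)$-hard for CFG hypotheses.*

The theorem follows from Lemma 2 and Lemmas 5 and 7 below.

Let $m$ be large and $\theta=\lceil\ln^5m\rceil$, and take $E$ from Lemma 3. Let $g=2^b$ be the least power of two with $g\ge\ln^2m$. Put $\Gamma=\Delta^b$ and $\ell=2mb$. We read $w\in\Delta^\ell$ as two rows $x,y\in\Gamma^m$ with $w=xy$. Column $i$ consists of the two *cells* $x_i$ and $y_i$. Define
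$$\begin{aligned}
A(w)&=\{\,i\mid x_i=y_i\,\},\\
L_0&=\{\,w\mid A(w)\text{ splits an edge}\,\},\\
\Phi&=L_0\cup\{\,w\mid |A(w)|\ge\theta\,\}.
\end{aligned}$$
For $\kappa\in[m]^k$, let $L_\kappa$ consist of the strings $w$ such that every entry of $\kappa$ lies in $A(w)$. The target language is
$$L_*=L_0\cup L_{\kappa_1}\cup\dots\cup L_{\kappa_k},$$
where $\kappa_1,\dots,\kappa_k$ are independent and uniform.

**Lemma 5.** *The language $L_*$ always has a strongly context-deterministic grammar of arity at most $p$ and size at most $\ell^{2+o(1)}$. It disagrees with $\Phi$ on any given string with probability at most $(k\theta/m)^k=\ell^{-k+o(1)}$.*

*Proof.* The set $L_0$ is a union of at most $|E|g^8$ templates. Each fixes eight cells and so has arity at most $9$. Each $L_\kappa$ is a union of at most $g^k$ templates. Each of these fixes at most $2k$ cells and so has arity at most $2k+1\le p$. Since $|E|\le m^2$ and $g=O(\ln^2 m)$, Lemma 1 gives the grammar.

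Both $L_*$ and $\Phi$ include $L_0$. For $w\in\Delta^\ell\setminus L_0$, Lemma 3 leaves two cases.

- If $|A(w)|<\theta$, then $w\notin\Phi$, and $w\in L_*$ with probability at most $k(\theta/m)^k$.
- If $|A(w)|>m-\theta$, then $w\in\Phi$, and each of the $k$ sets $L_{\kappa_i}$ misses $w$ independently with probability at most $k\theta/m$. □

The grammar size of $\Phi$ is bounded from below with the *spread lemma* of Alweiss et al. (2021) and Frankston et al. (2021). We use the following form.

**Lemma 6** (Mossel et al. (2022), Theorem 1.2)**.** *There is an absolute constant $C$ with the following property. Let $R>1$ and $m\ge2$. Let $Y$ be a random subset of a finite set, always of size at most $m$, such that $\Pr[T\subseteq Y]\le R^{-|T|}$ for every $T$. Select each element of the finite set independently with probability $\pi\ge C(\log m)/R$. Then, with probability at least $0.9$, the selected set includes some possible value of $Y$.*

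Fixing coordinates until the rest is spread is a technique from communication complexity (Göös et al., 2016; Lovett et al., 2022). Here the set of fixed columns must also be kept closed.

**Lemma 7.** *For large $m$, no CFG $H$ of size at most $Z=\ell^{\ln\ell}$ satisfies $\mathcal L(H)\cap\Delta^\ell=\Phi$.*

*Proof.* Suppose that $H$ does, and put it in Chomsky normal form. Every square $xx$ with $x\in\Gamma^m$ lies in $\Phi$.

*A common skeleton.* In a derivation tree of $xx$, descend to a node $v$ that spans more than $\ell/2$ positions while each of its children spans at most $\ell/2$. Cut at the root and at these two children. The three pieces are the spans of the children and the possibly empty complement of the span of $v$.

No piece contains two positions at distance $\ell/2$. The spans of the children are too short for this, and the span of $v$ contains at least one position of each such pair.

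Put $D=3\log_2(3Z\ell^2)=O(\ln^2m)$. Some set $S\subseteq\Gamma^m$ with $|S|\ge2^{-D}g^m$ gives a single skeleton. At most three cells are divided between pieces. Let $U_0$ be the set of their columns. In every other column, the two cells lie in two different pieces.

*Fixing a closed set of columns.* For $U\subseteq[m]$ and $\alpha\in\Gamma^U$, let
$$S_\alpha=\{x\in S\mid x|_U=\alpha\},\qquad \rho=|S_\alpha|/g^{m-|U|}.$$
If we enlarge $U$ and extend $\alpha$ by the most frequent assignment to the new columns, then $\rho$ does not decrease. We may therefore begin with $U$ equal to the closure of $U_0$ and $\rho\ge2^{-D}$.

Suppose that there are a nonempty $V\subseteq[m]\setminus U$ and $\beta\in\Gamma^V$ such that more than a fraction $(2/g)^{|V|}$ of $S_\alpha$ agrees with $\beta$. Add $V$ to $U$ and extend $\alpha$ by $\beta$. This multiplies $\rho$ by more than $2^{|V|}$. Then enlarge $U$ to its closure without decreasing $\rho$. Repeat while possible.

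Since $\rho\le1$, the sets $V$ have total size at most $D$. The final $U$ is thus the closure of at most $D+3\le\theta/(10^4\ln^2m)$ columns. By Lemma 3, $|U|<\theta$.

*A string outside $\Phi$.* For uniform $x\in S_\alpha$, the set $Y=\{(i,x_i)\mid i\notin U\}$ now satisfies the hypothesis of Lemma 6 with $R=g/2$. Color the elements of $([m]\setminus U)\times\Gamma$ independently and uniformly with three colors. For large $m$ we have $1/3\ge C(\log m)/R$. So with probability at least $0.7$, all three color classes include a possible value of $Y$. This gives $x^1,x^2,x^3\in S_\alpha$ that differ pairwise in every column outside $U$.

Apply Lemma 4 to $x^1x^1$, $x^2x^2$ and $x^3x^3$, obtaining $w\in\mathcal L(H)$. In a column $i\in U$, both cells of $w$ equal $\alpha_i$. In any other column the two cells come from different $x^j$, so they differ. Thus $A(w)=U$. This set is closed and has fewer than $\theta$ elements, so $w\notin\Phi$, a contradiction. □

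### 5.2 Upper bound

The linear growth in Theorem 1 is matched by a variant of Algorithm 5 of Yoshinaka (2015). The variant deletes a refuted rule directly, in the manner of Angluin (1987a). We include it to make the exponent explicit.

**Theorem 2.** *For each fixed $p\ge1$, context-deterministic CFGs of arity at most $p$ are learnable in time $n^{O(1)}\ell^{O(p)}$. The number of queries and the size of the hypotheses are at most $n^{O(1)}\ell^{2p+O(1)}$. The constants in the exponents are independent of $p$.*

*Proof.* The hypothesis has a nonterminal $[\![c]\!]$ for every context $c$ occurring in a positive counterexample. Its initial symbol is $[\![\langle\varepsilon,\varepsilon\rangle]\!]$. Its rules are those proposed and not yet deleted, and initially there are none.

On a positive counterexample $d$, consider every factorization
$$d=l\,u_0s_1u_1\cdots s_ru_r\,l'\qquad(r\le p).$$
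Let $c_0=\langle l,l'\rangle$, and let $c_i$ be the context of the displayed $s_i$ in $d$. Propose
$$[\![c_0]\!]\to u_0[\![c_1]\!]u_1\cdots[\![c_r]\!]u_r. \tag{1}$$
Also propose $[\![c]\!]\to[\![c']\!]$ for all pairs of nonterminals. Call a rule of the form (1), including a unit rule, *correct* if $c_0$ accepts $u_0c_1^\dagger u_1\cdots c_r^\dagger u_r$.

On a negative counterexample, descend through a derivation tree of it. Use MQs to maintain $c\odot s\notin L_*$, where $[\![c]\!]$ is the current label and $s$ the current yield. When no child has this property, the current rule is incorrect. Delete it permanently. The descent can follow a parsing chart without repeating an item, so it takes $(n\ell)^{O(1)}$ MQs.

Call (1) a *copy* of the target rule $X_0\to u_0X_1\cdots X_ru_r$ if $c_i\in\mathcal C(G_*,X_i)$ for all $i$. Copies are correct: $c_0$ accepts $u_0\mathcal S(G_*,X_1)\cdots\mathcal S(G_*,X_r)u_r$, and Definition 1 lets us replace each $\mathcal S(G_*,X_i)$ with $c_i^\dagger$ in turn. For the same reason, unit rules between contexts of one target nonterminal are correct. None of these rules is ever deleted.

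Hence the hypothesis generates $d$ once every rule in a target derivation of $d$ has a copy. Processing $d$ supplies all those copies, so there are at most $n$ positive counterexamples. They propose $O(n\ell^{2p+2}+n^2\ell^4)$ rules in total, and each negative counterexample deletes one. Each round takes time polynomial in $\ell$ and the size of the hypothesis. □

By Theorem 1, a time bound $O(n^a\ell^{\lambda})$ for arity $p\ge9$ requires $2a+\lambda\ge\lfloor(p-1)/2\rfloor$. The least degree of a polynomial time bound with CFG hypotheses is therefore $\Theta(p)$. We do not determine the constant. When $a$ is independent of $p$, the coefficient of $p$ in the query exponent of $\ell$ lies between $1/2$ and $2$ for hypotheses of polynomial size.

## 6 Unbounded arity

### 6.1 Context-free grammars

**Theorem 3.** *For every sufficiently large integer $t$ there are $\ell\le t^{13}$ and a family of strongly context-deterministic CFGs over $\{0,1\}$, of size at most $t^{20}$, that is $(2^t,2^t,\ell)$-hard for CFG hypotheses.*

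The theorem follows from Lemma 2 and Lemmas 8 and 9 below. The construction of Section 5 cannot give it, since testing $k$ columns there costs $g^k$ rules. We now use many sparse rows, so that one rule can test many columns.

Put
$$m=t^9,\qquad\theta=t^8,\qquad K=\lceil40t^3\ln t\rceil,\qquad\ell=Km.$$
Lemma 3 gives $E$ with $|E|=O(t^{10}\ln t)$. Read $w\in\Delta^\ell$ as $K$ consecutive rows of $m$ letters, and let $B(w)$ be the set of columns containing a $1$. Define
$$L_0=\{w\mid B(w)\text{ splits an edge}\},\qquad \Phi=L_0\cup\{w\mid|B(w)|<\theta\}.$$
For $\kappa\in[m]^t$, let $L_\kappa$ consist of the strings $w$ such that no entry of $\kappa$ lies in $B(w)$. The target $L_*$ is the union of $L_0$ and $5t$ sets $L_\kappa$, with the tuples chosen independently and uniformly.

**Lemma 8.** *For large $t$, the language $L_*$ always has a strongly context-deterministic grammar of size at most $t^{20}$. It disagrees with $\Phi$ on any given string with probability at most $2^{-t-1}$.*

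*Proof.* A split edge is witnessed by two all-zero columns and one $1$ in each of the other two columns. So $L_0$ is a union of at most $6|E|K^2$ templates with $2K+2$ fixed letters. Each $L_\kappa$ is one template with at most $tK$ fixed letters. Lemma 1 gives size $O(t^{19}\ln^4t)$.

For $w\in\Delta^\ell\setminus L_0$, Lemma 3 again leaves two cases.

- If $|B(w)|<\theta=m/t$, then $w\in\Phi$. Each $L_\kappa$ contains $w$ with probability at least $(1-1/t)^t\ge1/4$. So $w\notin L_*$ with probability at most $(3/4)^{5t}\le4^{-t}$.
- If $|B(w)|>m-\theta$, then $w\notin\Phi$, and $w\in L_*$ with probability at most $5t\cdot t^{-t}$. □

**Lemma 9.** *For large $t$, no CFG $H$ of size at most $Z=2^t$ satisfies $\mathcal L(H)\cap\Delta^\ell=\Phi$.*

*Proof.* Suppose that $H$ does, and put it in Chomsky normal form. Let $\mu$ be the distribution on $\Delta^m$ in which each letter is independently $1$ with probability $\delta=t^{-3}$. Call a row $x$ *scattered* if it has fewer than $\theta$ ones and at most one $1$ in each edge. If $x$ is scattered, its $K$-fold repetition $x^K$ lies in $\Phi$.

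The first condition has probability at least $1/2$ by Markov's inequality. The condition for a single edge has probability at least $1-6\delta^2$. All these events are decreasing. By the inequality of Harris (1960), an intersection of decreasing events under a product measure has probability at least the product of their probabilities. The scattered rows therefore have measure at least
$$\tfrac12(1-6\delta^2)^{|E|}=\exp(-O(t^4\ln t)).$$

*A common skeleton.* In a derivation tree of $x^K$, mark the first position of each row. Call a node a *fork* if both its children span marked positions. There are $K-1$ forks. Cut at the root and at the children of all forks.

Every piece meets at most two rows. To see this, let $v$ be a cut node. If $v$ spans exactly one mark, its piece is its whole span, an interval with one mark. Otherwise let $v'$ be the lowest node spanning all the marks of $v$. Then $v'$ is a fork, and the piece of $v$ is the span of $v$ minus that of $v'$. This consists of at most two intervals without marks, each lying inside one row. It follows that every column meets at least $K/2$ pieces.

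There are at most $(3Z\ell^2)^{2K}=\exp(O(t^4\ln t))$ skeletons. So some set $S$ of scattered rows gives a single skeleton and has $\mu(S)\ge e^{-D}$, where $D=O(t^4\ln t)$.

*Fixing a closed set of columns.* For $\alpha\in\Delta^U$, let
$$S_\alpha=\{x\in S\mid x|_U=\alpha\},\qquad\rho=\mu(S\mid x|_U=\alpha).$$
By averaging, any enlargement of $U$ admits an extension of $\alpha$ that does not decrease $\rho$. Begin with $U=\varnothing$.

While some $i\notin U$ has $\mu(x_i=1\mid S_\alpha)<\delta/2$, add $i$ to $U$ with $\alpha_i=0$. This multiplies $\rho$ by at least
$$\frac{1-\delta/2}{1-\delta}\ \ge\ 1+\frac\delta2\ \ge\ e^{\delta/3}.$$
Then enlarge $U$ to its closure without decreasing $\rho$.

There are at most $3D/\delta=O(t^7\ln t)$ rounds, which is less than $\theta/(10^4\ln^2m)$ for large $t$. The final $U$ is the closure of the chosen columns $i$, so $|U|<\theta$ by Lemma 3.

*A string outside $\Phi$.* For each piece independently, draw $x$ from $\mu$ conditioned on $S_\alpha$, and fill the piece from $x^K$. The resulting string $w$ lies in $\mathcal L(H)$ by Lemma 4. A column outside $U$ is all zero with probability at most
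$$(1-\delta/2)^{K/2}\le e^{-\delta K/4}\le t^{-10}.$$
There are only $t^9$ columns, so for some outcome $B(w)\supseteq[m]\setminus U$.

On $U$, every row of $w$ equals $\alpha$, which extends to a scattered row. An edge inside $U$ therefore meets $B(w)$ in at most one element. Every other edge has at most one element in the closed set $U$, so it meets $B(w)$ in at least three. Thus $B(w)$ splits no edge, and $|B(w)|>m-\theta\ge\theta$. Hence $w\notin\Phi$, a contradiction. □

Templates are DNF terms, so Theorem 3 is also an exponential lower bound for learning DNF formulas with CFG hypotheses.

### 6.2 Dropping only Assumption 2

Unrestricted CFGs also violate Assumption 3, because exponentially many functions can take part in deriving one string. The hardness persists when that defect is removed. Here we read Definition 1 for $\Sigma$-grammars, so that $c^\dagger$ ranges over objects of the appropriate sort.

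**Theorem 4.** *There is a signature $\Sigma$ satisfying Assumptions 1, 3 and 4 with the following property. For every large $t$, some family of strongly context-deterministic $\Sigma$-grammars of size $t^{O(1)}$ is $(2^t,2^{\Omega(t)},t^{O(1)})$-hard for $\Sigma$-grammar hypotheses.*

*Proof.* The main sort is $\{0,1,2\}^*$, with the constants $\varepsilon,0,1,2$ and binary concatenation. A second sort consists of four *tokens* $a_0,a_1,b_0,b_1$, each available as a constant. The *letter* of a token is its subscript. Its *weight* is $1$ for $a_0$, $2$ for $a_1$, and $0$ for $b_0$ and $b_1$. For $r\ge1$ and $h\in\{0,1,2\}$, the function $f_{r,h}$ takes $r$ tokens. It returns their letters followed by one digit, namely $h$ plus their total weight modulo $3$.

Contexts for strings are pairs as usual. We represent a context for tokens by its table of four values. If such a context maps a token $o$ to $d$, it is determined by $d$, by $o$, and by the positions in $d$ of the letter and the digit that $o$ affects. So the contexts of $d$ can be listed in polynomial time. The substructures of $d$ are factors or tokens, and $f_{r,h}$ can occur only if $r<|d|$. This gives Assumption 3. Assumption 4 holds because each node contributes at most one symbol.

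A token nonterminal derives a subset of the four constants. A rule using $f_{r,h}$ can therefore be simulated by right-linear rules of total size $O(r)$ that track the position and the weight modulo $3$. So every $\Sigma$-grammar converts efficiently into an equivalent CFG of linear size. This gives polynomial-time membership, and the rest of Assumption 1 is immediate.

Now take the templates of a target $L_*$ from Section 6.1. Use nonterminals $A_0$, $A_1$ and $W$ deriving $\{a_0\}$, $\{a_1\}$ and $\{b_0,b_1\}$. For each template $\tau$, add a rule $I\leftarrow f_{\ell,h}\langle Y_1,\dots,Y_\ell\rangle$. Here $Y_i$ is $A_0$, $A_1$ or $W$ according as $\tau_i$ is $0$, $1$ or $*$, and $h$ makes the last digit $0$. This grammar generates $L_*0$.

In a context of a token nonterminal $Y$, the last digit is $0$ only if the inserted token has the same weight as the tokens of $Y$. Such a token is itself derived from $Y$. Hence the grammar is strongly context-deterministic.

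Finally, suppose that a $\Sigma$-grammar generates exactly $\Phi0$ among the strings of length $\ell+1$. Convert it into a CFG, intersect with $\Delta^*0$ and remove the last letter. This increases the size only polynomially and gives a CFG $H$ with $\mathcal L(H)\cap\Delta^\ell=\Phi$. By Lemma 9, the original size is $2^{\Omega(t)}$. Lemma 2, with the decoy $\Phi0$ and the error bound of Lemma 8, completes the proof. □

## 7 Richer hypotheses

Yoshinaka (2015) obtains larger learnable classes by enlarging the signature. One might hope to escape Theorem 1 in this way, since a multiple CFG (Seki et al., 1991) of dimension two can compare the two rows. Adding rows defeats any fixed dimension.

**Theorem 5.** *Fix $q,r\ge1$, and let hypotheses be non-deleting multiple CFGs of dimension at most $q$ and arity at most $r$. Then Theorem 3 still holds. Theorem 1 holds for $p\ge8q+5$ with $k=\lfloor(p-1)/(2q+1)\rfloor$.*

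*Proof.* A rule contains at most $q(r+1)$ maximal nonempty terminal strings. Replace each with a new nonterminal that derives it by rules in Chomsky normal form. The arity remains bounded, the size grows linearly, and letters occur only in rules $X\to a$.

The span of a node is now an ordered tuple of at most $q$ possibly empty intervals. Let a skeleton record the label and span of each cut node, together with its nearest cut ancestor. There are $(Z\ell J)^{O(J)}$ skeletons with at most $J$ cut nodes. The proof of Lemma 4 applies with tuples of factors in place of factors.

For a string with $K$ rows, mark the first position of each row. Call a node a fork if at least two of its children span marks. Cut at the root, at all forks and at all their children. This gives $J=O(K)$ cut nodes, of three kinds.

- A fork has an empty piece.
- A cut node with at most one mark has its whole span as its piece, which meets at most $q+1$ rows.
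- For any other cut node, the piece is the difference of two spans and contains no mark. It consists of at most $2q$ intervals, each inside one row.

Thus every piece meets at most $2q$ rows.

For Theorem 3, take $K=\lceil40qt^3\ln t\rceil$. Every column meets at least $K/(2q)$ pieces, so the last probability estimate in Lemma 9 becomes $e^{-\delta K/(4q)}\le t^{-10}$. We still have $D=O(t^4\ln t)$, and the rest of the proof is unchanged.

For Theorem 1, use $K=2q+1$ rows of $m$ cells. Let $A(w)$ be the set of columns whose $K$ cells are all equal, and define $L_0$, $L_\kappa$ and $\Phi$ from $A(w)$ as before. The templates have arity at most $\max(4K+1,\,Kk+1)\le p$. There are at most $|E|g^{4K}+kg^k$ of them, so Lemma 5 holds.

In Lemma 7, replace squares with $K$-fold repetitions and use the cut above. There are $J=O(1)$ pieces and $O(1)$ divided cells, and $D=O(\ln^2m)$. So we obtain a closed $U$ with $|U|<\theta$ and a spread set $S_\alpha$ as before. Now use $2J$ colors. By Lemma 6, the expected number of color classes that include a possible value of $Y$ is at least $1.8J$. Hence some $J$ members of $S_\alpha$ differ pairwise in every column outside $U$. Fill each piece from a different member. A column outside $U$ has $2q+1$ undivided cells, which cannot all lie in one piece. Therefore $A(w)=U$, giving the same contradiction. □
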